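# The Famine of Aligned Targets: An Exact Bound for Target Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montañez et al. measure the fit between a search algorithm and a target by an angle, the target divergence. We determine how many $k$-element targets in an $n$-element space can lie within a given angle of one algorithm, for $k\le(1/2-\varepsilon)n$. At the angles given by $k\sin^2\theta=w(n-w)/n$, the maximum is exactly the Ahlswede–Khachatrian number, the largest size of a family of $k$-sets in which every two members share $k-w$ elements. This holds for all $w$ when $k/n$ is small, and for all but boundedly many $w$ in general. Some exception is necessary. We identify the optimal families, and we find the maximum at every other angle up to a constant factor. Consequences include a sharp second-moment form of the Famine of Applicable Targets and an exact form of the Kearns–Saul tail bound at an infinite sequence of thresholds.

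## 1 Introduction

Suppose you run a radio station with a library of $n$ songs. Each listener has $k$ favorites and would like the airtime divided evenly among them. You can broadcast only one mix. Playing one listener's favorites suits that listener perfectly and few others, while playing everything equally suits everyone poorly. If listeners stay whenever your mix points roughly in the direction of their taste, how many different tastes can you serve?

A learning algorithm faces the same choice. Montañez et al. [16] represent it by the average distribution it induces on its search space, and call the angle between that distribution and a target the *target divergence*. Their Famine of Applicable Targets implies that at most a proportion $\sqrt{k/n}/\cos\theta$ of targets have divergence at most $\theta$.

We show how far this bound can be improved. The true proportion is typically exponentially small in $k$, and at a natural sequence of angles we find it exactly. An optimal algorithm picks a core of the search space and samples core points at one rate and all other points at another.

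## 2 Related Work

Montañez [15] introduced the search framework, to which [16] added bias and target divergence. Lauw et al. [13] bounded bias in terms of entropy, and Sam et al. [19] extended the famine theorems to other measures of success. These works do not determine how many targets can be aligned with one algorithm. Recent work on the Manickam–Miklós–Singhi problem and its Bernoulli analogue [9, 14] gives lower bounds on how often a weighted sum reaches its mean. We need upper bounds far above the mean, under a Euclidean normalization.

Extending the Erdős–Ko–Rado theorem [8], Ahlswede and Khachatrian [2] proved that a largest $m$-intersecting family of $k$-sets is always found among the families proposed by Frankl. Filmus [10] treats the version for product measures. Our answer is the same number, but their theorem does not give our upper bound, because two targets in one of our caps need not share $k-w$ elements.

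The exponential rate of our count is not new. It follows from the inequality of Kearns and Saul [12], proved in full by Berend and Kontorovich [4]. Ahlswede and Althöfer [1] found such rates for the related problem of average distance. Recovering the polynomial factor in a tail bound by a change of measure goes back to Bahadur and Ranga Rao [3]; see also Talagrand [21]. Exact answers are more delicate: for sums of random signs, Zhubr and Pinelis showed that equal weights are not always optimal (see [17]). To our knowledge, neither the exact maximum nor its order of magnitude uniformly in $n,k,\theta$ was known for our problem.

Our proof first shows that an optimum is close to the conjectured one, and then that every small change loses more than it gains. This plan is familiar from work on intersecting families, such as that of Ellis, Keller and Lifshitz [7].

## 3 The Search Framework

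### 3.1 The Search Problem

A search problem consists of a finite space $\Omega$, a target $t\subseteq\Omega$, and an information resource $F$ that guides the search. We write $n=|\Omega|$, $k=|t|$ and $p=k/n$. We identify sets with their indicator vectors and let $\tau_k$ be the collection of all $k$-element targets. Norms are Euclidean.

### 3.2 Measuring Alignment

Let $\overline P_F$ be the algorithm's sampling distribution, averaged over its run. For $F\sim\mathcal D$, put $P=\mathbb E_{\mathcal D}[\overline P_F]$. Following [16],
$$\operatorname{Bias}(\mathcal D,t)=\langle t,P\rangle-p,\qquad \theta(t,P)=\arccos\frac{\langle t,P\rangle}{\|t\|\,\|P\|}.$$
Every probability vector $P$ occurs, since an algorithm may simply sample from it.

If $\theta(t,P)\le\theta$, then $\langle t,P\rangle\ge\sqrt p\cos\theta$, because $\|P\|\ge n^{-1/2}$. Theorem 5 of [16] then gives the bound $\sqrt p/\cos\theta$ quoted above.

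## 4 Main Results

Throughout, $\varepsilon>0$ is fixed and $1\le k\le(1/2-\varepsilon)n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\varepsilon$. All proofs are in the Appendix.

**Definition 1 (Alignment Capacity).** For $0\le\theta\le\pi/2$, let
$$M(\theta)=\max_P\big|\{t\in\tau_k:\theta(t,P)\le\theta\}\big|,$$
where $P$ ranges over the probability vectors on $\Omega$.

**Definition 2 (Critical Angles and Frankl Families).** For an integer $0\le w\le k$, define $r_w$ and $\theta_w\in[0,\pi/2]$ by
$$r_w=\frac{w(n-w)}n=k\sin^2\theta_w .$$
A *Frankl family of radius $w$* is a family $\{t\in\tau_k:|t\cap S|\ge k-w+u\}$, where $u\ge0$ and the *core* $S$ has $k-w+2u$ elements. Let $A_w$ be the largest size of such a family.

By [2], $A_w$ is the largest size of a $(k-w)$-intersecting family in $\tau_k$. At the last critical angle, $\cos\theta_k=\sqrt p$ and the uniform distribution is aligned with every target.

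**Theorem 1 (Famine of Aligned Targets).** *There is a constant $C=C(\varepsilon)$ such that, whenever $1\le w<k$ and $n(k-w)\ge Cw$,*
$$M(\theta_w)=A_w .$$
*Moreover, any $A_w$ targets within angle $\theta_w$ of one probability vector form a Frankl family of radius $w$.*

The hypothesis holds for every $w<k$ if $k\le n/C$, and it always holds for $w\le k-C$. The maximum is attained by sampling points inside and outside an optimal core at rates in the ratio $(n-w):w$.

**Theorem 2 (Alignment at Every Angle).** *Let $1\le w\le k$ and $\theta_{w-1}<\theta\le\theta_w$. With $H$ the binary entropy,*
$$M(\theta)\asymp\frac{A_w}{1+\frac nw\,(r_w-k\sin^2\theta)},\qquad A_w\asymp\frac{2^{nH(w/n)}}{\sqrt{w\,\big(1+w(k-w)/n\big)}} .$$

This covers the whole nontrivial range of angles. For sparse targets, capacity falls steeply just below each critical angle.

**Corollary 1 (Sharp Famine of Applicable Targets).** *Let $\sigma$ denote the root mean square of $\operatorname{Bias}(\mathcal D,t)$ over $t\in\tau_k$, and let $0<\lambda\le\sqrt{n-1}$. Over all algorithms and distributions with $\sigma>0$, the largest possible number of targets with $\operatorname{Bias}(\mathcal D,t)\ge\lambda\sigma$ is $M(\theta)$, where*
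$$\sin^2\theta=(1-p)\Big(1-\frac{\lambda^2}{n-1}\Big).$$

Conservation of bias [16] fixes the mean bias at zero. Theorems 1 and 2 thus give the best possible tail bound for bias in units of its standard deviation.

**Corollary 2 (Exact Kearns–Saul Bound).** *Let $0<p<1/2-\varepsilon$, and let $m$ be an integer with $m>C(\varepsilon)p$. For independent Bernoulli$(p)$ variables $B_i$,*
$$\max_{\|v\|=1}\Pr\Big(\sum_i v_i(B_i-p)\ge\sqrt{m(1-2p)}\Big)=\max_{u\ge0}\Pr\big(\mathrm{Bin}(m+2u,p)\ge m+u\big),$$
*where $v$ ranges over real unit vectors of all finite lengths.*

At this threshold the Kearns–Saul inequality gives $(p/(1-p))^m$. Corollary 2 replaces that bound by the exact optimum.

**Proposition 1 (Necessity of an Exception).** *Fix an integer $m\ge1$ and $p_0\in(0,1/2)$ with $p_0^2>m(1-2p_0)$. If $k=\lfloor p_0n\rfloor$ and $n$ is large, then $M(\theta_{k-m})>A_{k-m}$.*

So the hypothesis of Theorem 1 cannot be removed, and $C$ must depend on $\varepsilon$.

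## 5 Examples

### 5.1 Binary Classification

Let $\Omega$ be a large hypothesis space, and let targets contain $k=2^{10}$ hypotheses, as in [16]. For $w=768$, the critical angle is just under $60^\circ$. The earlier bound on the proportion of aligned targets is about $64/\sqrt n$. For large $n$, the exact maximum is
$$\binom{n-256}{768}\Big/\binom n{1024}=\Theta(n^{-256}).$$
An optimal learner puts about a quarter of its mass on $256$ hypotheses and spreads the rest uniformly.

### 5.2 Dense Targets

Let $k=n/4$ and $w=n/8$, so that $\cos\theta_w=3/4$. The earlier bound allows two thirds of all targets to be aligned. The true maximum is $\Theta(2^{nH(1/8)}/n)$ targets, a proportion of roughly $2^{-0.268n}$. This order is attained by sampling a core of about $n/6$ points at seven times the rate of the others.

## 6 Conclusion

At the critical angles covered by Theorem 1, the best way to align an algorithm with many targets is to choose a largest intersecting family. At all angles, we have found the optimum up to a constant factor. Our proof does not give an explicit value of $C(\varepsilon)$. Exact values between critical angles, and the regime $k/n\to1/2$, remain open.

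## 7 Appendix: Proofs

### 7.1 Notation and Standard Facts

For $1\le w\le k$, put
$$a=\frac wn,\quad d=1-2a,\quad \rho=\frac{1-a}a,\quad \kappa=\frac{\ln\rho}d,\quad m=k-w,\quad m'=n-k-w.$$
Then $d\ge2\varepsilon$, $\rho\ge1+4\varepsilon$, $\kappa\ge2$, $e^\kappa\asymp\rho\asymp1/a$, and $m'\ge\max(m,2\varepsilon n)$. Also put
$$V=2^{nH(a)},\qquad Q=\frac V{\sqrt{w(1+am)}},\qquad Q^*=\frac{Vd}{2\pi a(1-a)\sqrt{mm'}\,(1-\rho^{-2})},$$
where $Q^*$ is used only when $am\to\infty$. We need five known facts.

**(F1)** Let $X$ be a sum of independent Bernoulli variables, with variance $\sigma^2$. Then $\Pr(X=j)\lesssim(1+\sigma^2)^{-1/2}$. As $\sigma\to\infty$, uniformly in $j$ and in the summands,
$$\sqrt{2\pi}\,\sigma\Pr(X=j)=e^{-(j-\mathbb EX)^2/(2\sigma^2)}+o(1)$$
(see [18]).

**(F2)** Let a random set contain each element independently. Its conditional laws given the successive values of its size can be coupled as a nested chain [6, 20].

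**(F3)** For independent Bernoulli$(a)$ variables $y_i$, real weights $\eta\ne0$, and $z\ge0$, we have $\Pr(\sum\eta_i(y_i-a)\ge z)\le e^{-\kappa z^2/\|\eta\|^2}$ [4, 12].

**(F4)** For a random subset $Y$ of fixed size, let $D(Y)$ be its relative entropy from the uniform law on sets of that size. If $Y'$ is a uniform $l$-subset of $Y$, then $D(Y')\le(l/|Y|)D(Y)$. This is the entropy contraction of [5] for the uniform matroid.

**(F5)** The sum of a uniform sample without replacement from numbers $\xi_i$ has variance at most $\sum\xi_i^2$.

**Layers.** Given $S\subseteq\Omega$, call $S$ and $S^c$ the *blocks*, and let $s,s'$ be their sizes. Represent a target $t$ by $y=t\triangle S$. The *layer* $L_j$ consists of the targets with $|y|=w+j$. Since $|y\setminus S|-|y\cap S|=k-s$, a layer prescribes the number of elements of $y$ in each block. All nonempty layers have indices of the same parity.

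Let $\mu$ be the product Bernoulli$(a)$ law for $y$. Then
$$|\mathcal Y|=V\rho^j\mu(\mathcal Y)\qquad\text{for }\mathcal Y\subseteq L_j.\tag{1}$$

Write $L_{\le0}=\bigcup_{j\le0}L_j$. If $s-m$ is even, this is empty or a Frankl family of radius $w$. If $s-m$ is odd, it is contained in the corresponding family for $S\triangle\{i\}$, for any $i$. In both cases $L_{\le0}$ lies in a Frankl family of radius $w$, so $|L_{\le0}|\le A_w$.

### 7.2 Lemmas

Let $N(r)$ be the largest number of targets in a Euclidean ball of squared radius $r$.

**Lemma 1 (Caps and Balls).** *We have $M(\theta)=N(k\sin^2\theta)$. Every nonempty family of targets in a ball of squared radius $r$ lies in such a ball whose center $c$ is* normalized*, meaning*
$$c\in[0,1]^n,\qquad \sum c_i=k,\qquad \sum c_i(1-c_i)\le r .$$

*Proof.* If $\theta(t,P)\le\theta$, then $t$ is within squared distance $k\sin^2\theta$ of $\sqrt k\cos\theta\,P/\|P\|$.

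Conversely, the center $c$ of the smallest ball enclosing a family is a convex combination of members on its boundary. Averaging $\|t-c\|^2$ with those coefficients shows that its squared radius is $k-\|c\|^2=\sum c_i(1-c_i)\le r$. Every member therefore satisfies $\langle t,c\rangle\ge\|c\|^2$. Hence $\cos\theta(t,c/k)\ge\|c\|/\sqrt k\ge\sqrt{1-r/k}$ for $r\le k$. ∎

**Lemma 2 (Constructions).** *We have $N(r_w)\ge A_w\gtrsim Q$, and $A_w\ge(1-o(1))Q^*$ as $am\to\infty$. For $0\le\varphi\le r_w-r_{w-1}$,*
$$N(r_w-\varphi)\gtrsim\frac{aQ}{a+\varphi}.$$

*Proof.* For any $S$, we have $\|y-a\mathbf 1\|^2=r_w+d(|y|-w)$. The coordinate reflection taking $t$ to $y$ is an isometry, so $L_{\le0}$ lies in a ball of squared radius $r_w$. Thus $N(r_w)\ge A_w$.

Now take $u=\lfloor am/d\rfloor$, $s=m+2u$ and $v=w-u$. Then $s\le m/d\le n/2$ and $u-as=ud-am\in(-1,0]$. Hence $u=\lfloor as\rfloor$, $v=\lceil as'\rceil$, and $as'\ge w/2$. By (1) and Stirling's formula,
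$$|L_0|=V\Pr(\mathrm{Bin}(s,a)=u)\Pr(\mathrm{Bin}(s',a)=v)\gtrsim Q.$$
If $am\to\infty$, then $s\sim m/d$ and $s'\sim m'/d$. By (F1), $|L_{-2i}|\sim(1-\rho^{-2})\rho^{-2i}Q^*$ for each fixed $i\ge0$. Summing gives $A_w\ge(1-o(1))Q^*$.

For the last claim, choose $J\subseteq S^c$ of size $h=\max(1,\lfloor1/(8(a+\varphi))\rfloor)$, and keep the $y\in L_0$ with $|y\cap J|=1$. With $\alpha=v/s'\in[a,2a]$, the proportion kept is at least
$$h\alpha-h(h-1)\alpha^2\ge\tfrac34ha\gtrsim\frac a{a+\varphi}.$$

If $h=1$, the kept targets are at Hamming distance $w-1$ from $S\cup J$, so they lie in a ball of squared radius $r_{w-1}\le r_w-\varphi$.

If $h\ge2$, let $n_i$ be the sizes of the nonempty parts among $S$, $J$, $S^c\setminus J$, and let $u_i$ be the prescribed counts in them. The squared distance from each kept target to their centroid is
$$\sum u_i\Big(1-\frac{u_i}{n_i}\Big)=r_w-\sum\frac{(u_i-an_i)^2}{n_i}\le r_w-\frac{(1-ah)^2}h\le r_w-\varphi.\qquad∎$$

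**Setting for the upper bounds.** Let $\mathcal X$ be the set of all targets in a ball of squared radius $r_w-\varphi$, where $\varphi\ge0$, with normalized center $c$. Put
$$S=\{i:c_i>1/2\},\quad b_i=\min(c_i,1-c_i),\quad \eta=b-a\mathbf 1,\quad \delta=\|\eta\|.$$
Then $\|t-c\|=\|y-b\|$. Expanding the square shows that $y\in L_j$ belongs to $\mathcal X$ exactly when
$$Z(y):=\langle y-a\mathbf 1,\eta\rangle\ \ge\ z_j:=\tfrac12(dj+\delta^2+\varphi).\tag{2}$$

Normalization gives $r_w\ge\sum b_i(1-b_i)=r_w+d\sum\eta_i-\delta^2$, so $\sum\eta_i\le\delta^2/d$. The identity $\sum c_i=k$ gives $s-2\sum_Sb_i=m-\sum\eta_i$. Therefore
$$\min\big(s,\ sd+2\delta\sqrt s\big)\ge m-\delta^2/d.\tag{3}$$
Using $\sum(1-c_i)=n-k$ gives the same inequality for $s'$ and $m'$. Consequently $w(1+am)\lesssim(1+\delta^2)^2(1+as)(1+as')$. By (1) and (F1),
$$|L_j|\lesssim(1+\delta^2)\rho^jQ.\tag{4}$$

**Lemma 3 (Stability).** *We have $|\mathcal X|\lesssim Qe^{-\kappa d^2\delta^2/32}$. If $a$ is bounded away from zero, $m\to\infty$ and $\delta=O(1)$, then*
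$$|\mathcal X|\le(1+o(1))\,Q^*e^{-\kappa d^2\delta^2/16}.$$

*Proof.* Put $\zeta(b)=e^{-\kappa b^2}+e^{-\kappa(1-b)^2}$. As a function of $x=1-2b\in[0,1]$, the derivative of $\ln\zeta$ is $\frac\kappa2g(x)$, where $g(x)=\tanh(\kappa x/2)-x$. The function $g$ is concave, $g(0)=g(d)=0$, and
$$g(d/2)=\frac d{1+\sqrt{1-d^2}}-\frac d2\ge\frac{d^3}8.$$
Thus $g$ has the sign of $d-x$, and $|g(x)|\ge d^2|x-d|/4$ for $x\ge d/2$. Integrating,
$$\ln\zeta(a)-\ln\zeta(b)\ge\kappa d^2(b-a)^2/16\qquad(0\le b\le1/2).$$
A direct calculation gives $\zeta(a)^ne^{\kappa r_w}=V$.

Let $\ell(y)=\|y-b\|^2$, and consider the product law $\nu(y)=e^{-\kappa\ell(y)}/\prod\zeta(b_i)$. With $\psi(y)=e^{-\kappa(r_w-\ell(y))}\mathbf 1_{\ell(y)\le r_w}$, we obtain
$$|\mathcal X|\le Ve^{-\kappa d^2\delta^2/16}\sum_j\nu(L_j)\,\mathbb E_\nu[\psi\mid L_j].\tag{5}$$
The marginals $\pi_i=1/(1+e^{\kappa(1-2b_i)})$ of $\nu$ satisfy $a\lesssim\pi_i\le1/2$. By (F1) and (3), $V\nu(L_j)\lesssim(1+\delta^2)Q$.

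Apply (F2) in each block to couple the laws $\nu(\cdot\mid L_j)$ as a chain that adds two elements at each step. Adding element $i$ raises $\ell$ by $d-2\eta_i\ge0$. For $0<\gamma\le d/4$, all but at most $\delta^2/\gamma^2$ steps raise $\ell$ by at least $2(d-2\gamma)$. After deleting the upper endpoints of the exceptional steps, the remaining values of $\ell$ are separated by that amount. So the sum of $\psi$ along the chain is at most
$$\frac{\delta^2}{\gamma^2}+\frac1{1-e^{-2\kappa(d-2\gamma)}}.\tag{6}$$
Taking $\gamma=d/4$ gives $|\mathcal X|\lesssim(1+\delta^2)^2Qe^{-\kappa d^2\delta^2/16}$, which implies the first claim.

For the second claim, fix a small $\gamma>0$ and first condition on the boundedly many coordinates with $|\eta_i|>\gamma$. The chain on the remaining coordinates has no exceptional steps, so the first term of (6) disappears. Since $\pi_i=a+O(|\eta_i|)$, the two block counts have variances $a(1-a)s+O(\sqrt s)$ and $a(1-a)s'+O(\sqrt{s'})$. By (3), $s\ge(1-o(1))m/d$ and $s'\ge(1-o(1))m'/d$.

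By (F1), every conditional layer probability is therefore at most $(1+o(1))(1-\rho^{-2})Q^*/V$. Insert these bounds in (5), take the limit, and then let $\gamma\to0$, noting that $e^{-2\kappa d}=\rho^{-2}$. ∎

**Lemma 4 (Outer Layers).** *Suppose $\delta\le3/\varepsilon$.*

*(a) If $\delta>0$ and $j\ge1$, then $|\mathcal X\cap L_j|\lesssim Q\rho^{\,j-dj^2/(16\delta^2)}$.*

*(b) $\sum_{j\ge1}|\mathcal X\cap L_j|\lesssim aQ$.*

*(c) If $\varphi>0$, then $|\mathcal X\cap L_0|\lesssim aQ/\varphi$.*

*Proof.* Let $R$ be $2$ or $1000$. Split $\Omega$ into $R$ parts, dividing each block as evenly as possible. Let $Z^{(l)}$ be the sum $Z$ with part $l$ omitted. Since $\sum_lZ^{(l)}=(R-1)Z$, the inequality $Z\ge z_j$ forces $Z^{(l)}\ge(1-1/R)z_j$ for some $l$. Given the coordinates outside part $l$, the $\mu$-probability of $L_j$ is $\lesssim Q/V$, by (F1) and (3). Hence
$$|\mathcal X\cap L_j|\lesssim Q\rho^j\max_l\mu\big(Z^{(l)}\ge(1-1/R)z_j\big).\tag{7}$$
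Take $R=2$. Then (F3) gives (a). For $j=0$, Chebyshev's inequality bounds the probability by $16a\delta^2/(\delta^2+\varphi)^2\le4a/\varphi$, which gives (c).

For (b), we may assume $\delta>0$ by (2). By (a), the indices $j\ge48\delta^2/d$ contribute $\lesssim Q\sum_{j\ge1}\rho^{-2j}\lesssim aQ$. Boundedly many indices remain, and each has $\delta^2>dj/48$. If $a>1/2000$, then (4) handles them.

Otherwise $d\ge0.999$. Take $R=1000$ and $\gamma=1/400$, so that the threshold in (7) is at least $j/2+2\gamma j$. Call $i$ *heavy* if $\eta_i>\gamma$. There are boundedly many heavy coordinates, so $y$ contains more than $j$ of them with probability $\lesssim a^{j+1}$.

If $y$ contains at most $j$ heavy coordinates, they contribute at most $j/2$, and the other coordinates must contribute at least $2\gamma j$. Put $\lambda=\gamma^{-1}\ln(1/a)$. Since $(e^x-1-x)/x^2$ is increasing, every $\eta_i\le\gamma$ satisfies
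$$\ln\mathbb E_\mu e^{\lambda\eta_i(y_i-a)}\le a(e^{\lambda\eta_i}-1-\lambda\eta_i)\le\eta_i^2/\gamma^2.$$
So this second event has probability at most $e^{\delta^2/\gamma^2}a^{2j}\lesssim a^{j+1}$. Now (7) gives $|\mathcal X\cap L_j|\lesssim aQ$. ∎

**Lemma 5 (Spreading).** *For every $z_*>0$ there is $\gamma>0$ with the following property. Let $\xi\in\mathbb R^U$ have sum zero and $\|\xi\|\le\gamma$. Let $1/\gamma\le h\le|U|/2$, $h\le h^*\le(1+\gamma)h$, and $z\ge z_*$. If a proportion $g>0$ of the $h^*$-subsets of $U$ have $\xi$-sum at least $z$, then a proportion at least $g^{0.95}/3$ of the $h$-subsets have $\xi$-sum at least $0.8z$.*

*Proof.* Choose $Y^*$ uniformly among the given $h^*$-subsets, so that $D(Y^*)=\ln(1/g)$. Keep a uniform subset of size $l=\lfloor0.9h\rfloor$, and extend it uniformly to an $h$-subset $Y$ of $U$. By (F4) and data processing, $D(Y)\le0.9\ln(1/g)$.

Given $Y^*$, the sum $\xi(Y)$ has mean
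$$\frac l{h^*}\cdot\frac{|U|-h}{|U|-l}\,\xi(Y^*)\ge0.81z$$
for small $\gamma$. By (F5), its variance is at most $2\gamma^2$. Thus $\xi(Y)\ge0.8z$ with probability at least $0.99$ when $\gamma$ is small.

Let $g'$ be the proportion of $h$-subsets with this property. Data processing gives $0.99\ln(1/g')-\ln2\le0.9\ln(1/g)$, and the claim follows. ∎

### 7.3 Proofs of the Main Results

**Theorem 1 (Famine of Aligned Targets).**

*Proof.* Suppose no constant $C$ works. By Lemmas 1 and 2, there is a sequence of instances with $m/a\to\infty$, each having a family of at least $A_w$ targets that lies in a ball of squared radius $r_w$ and is not a Frankl family of radius $w$.

Normalize the center, and let $\mathcal X$ contain all targets in the resulting ball, with $\varphi=0$. Put $\mathcal G=\mathcal X\setminus L_{\le0}$. If $\mathcal G$ were empty, the given family would lie in a Frankl family of radius $w$ and would equal it by size. So $\mathcal G\ne\emptyset$, and $\delta>0$ by (2). Since $|\mathcal X|\ge A_w\ge|L_{\le0}|$,
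$$|L_0\setminus\mathcal X|\le|\mathcal G|.\tag{8}$$
We will contradict (8), passing to subsequences as needed.

*Step 1: the center is nearly two-valued.* Lemmas 2 and 3 give $\kappa\delta^2=O(1)$. If $a\to0$, then $\kappa\to\infty$, so $\delta\to0$. If $a$ is bounded away from zero, then $m\to\infty$, and the two estimates involving $Q^*$ again give $\delta\to0$.

By Lemma 4(a), there is a sequence $\omega\to\infty$ such that
$$g_j:=|\mathcal X\cap L_j|/Q\le\rho^{-\omega j}\qquad\text{for all }j\ge1.\tag{9}$$
Thus $|\mathcal G|=o(Q)$ and $|L_{\le0}|\ge(1-o(1))A_w$. For a member of $\mathcal G\cap L_j$, (2) and Cauchy–Schwarz give $dj\le2\delta\sqrt{w+j}$. Hence $w\to\infty$. Also $s,s'\ge1$ by (3).

*Step 2: the boundary layer is balanced.* We claim that $|L_0|\gtrsim Q$. Let $u,v$ be its counts in $S,S^c$, and put
$$\Delta=u-as=as'-v,\qquad x=\Delta^2\Big(\frac1s+\frac1{s'}\Big).$$
We claim further that one of the following holds:

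- **(I)** $as\to\infty$, $as'\to\infty$, and $x=o(a)$.
- **(II)** $a\to0$, $u=O(1)$, $s=o(n)$, and $x\le(1+o(1))a$.

First suppose $am\to\infty$. By (3), $s\ge(1-o(1))m/d$ and $s'\ge(1-o(1))m'/d$. By (1) and (F1), uniformly in $j$,
$$|L_j|\le(1+o(1))(1-\rho^{-2})\rho^jQ^*.$$
On the other hand, $|L_{\le0}|\ge(1-o(1))Q^*$. So the nonempty layers have even indices, and $L_0$ asymptotically attains its upper bound. The product of the two Gaussian factors for $L_0$ in (F1) is $e^{-x/(2a(1-a))}$, which must therefore tend to $1$. This proves (I).

Now suppose $am\to\beta<\infty$. Then $a^2=am/(m/a)\to0$. By (4), the negative layers contribute $O(aQ)$, so $|L_0|\ge(1-o(1))A_w\gtrsim Q$. Here $Q$ has order $V/\sqrt w$. In the formula
$$|L_0|=V\Pr(\mathrm{Bin}(s,a)=u)\Pr(\mathrm{Bin}(s',a)=v),$$
the last factor is $O(w^{-1/2})$, so the first probability is bounded away from zero. It follows that $as=O(1)$ and $u=O(1)$. In particular, $s=O(n/w)=o(n)$. We may assume that $u$ is constant, and we have $s=m+2u$.

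For any fixed $u'\ge0$, a core of size $m+2u'$ has a boundary layer of size
$$\frac V{\sqrt{2\pi w}}\Big(e^{-\beta}\frac{\beta^{u'}}{u'!}+o(1)\Big),$$
by (F1) and the Poisson limit. Since $|L_0|\ge(1-o(1))A_w$, the integer $u$ is a mode of the Poisson$(\beta)$ law. Thus $u\le\beta\le u+1$. Finally,
$$\frac xa=(1+o(1))\frac{(as-u)^2}{as}\le1+o(1),$$
as one checks separately for $u=0$ and $u\ge1$. This proves (II).

*Step 3: criteria for lost and gained targets.* Obtain $\xi$ from $\eta$ by subtracting its average on each block, so that $\|\xi\|\le\delta$. A member $y$ of $L_{2i}$, with $i\ge0$, has block counts $u+i$ and $v+i$. Cauchy–Schwarz gives
$$Z(y)\le\xi(y)+\delta\sqrt x+2i\delta.$$
For $y\in\mathcal X\cap L_0$, this and (2) give $2\xi(y)\ge\delta^2-2\delta\sqrt x\ge-x$. Hence
$$y\in L_0\ \text{ and }\ \xi(y)<-x/2\quad\Longrightarrow\quad y\notin\mathcal X.\tag{10}$$

For $y\in\mathcal X\cap L_{2i}$ with $i\ge1$, the same inequalities give $\xi(y)\ge(1-o(1))id$, uniformly in $i$. So some block $U$ satisfies $\xi(y\cap U)\ge iz$, with the following choices.

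- In case (I), take $z=d/3$ and the block that contributes more.
- In case (II), take $z=0.99$ and $U=S^c$. This works because $d\to1$ and $S$ contributes at most $\delta\sqrt{u+i}=o(i)$.

Let $h\in\{u,v\}$ be the count of $L_0$ in $U$. In both cases $h\to\infty$ and $h/|U|=(1+o(1))a<1/2$. Moreover, $iz\le\delta\sqrt{h+i}$, so $i=o(h)$ uniformly.

*Step 4: losses exceed gains.* Fix $j=2i\ge2$ with $g_j>0$. At least half of $\mathcal X\cap L_j$ uses the same block $U$ in Step 3. The layer is a product over the two blocks, so by (4), a proportion $\gtrsim g_j\rho^{-j}$ of the $(h+i)$-subsets of $U$ have $\xi$-sum at least $z$. By Lemma 5, a uniform $h$-subset $Y$ of $U$ satisfies
$$\Pr(\xi(Y)\ge0.8z)\gtrsim(g_j\rho^{-j})^{0.95}.$$

Given $Y$, choose $y$ uniformly among the members of $L_0$ disjoint from $Y$. By symmetry, $y$ is unconditionally uniform on $L_0$. Whenever $\xi(Y)\ge0.8z$,
$$\mathbb E[\xi(y)\mid Y]=-\frac h{|U|-h}\,\xi(Y)\le-(0.8z-o(1))a.$$
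This mean lies below $-x/2$ by an amount $\gtrsim a$. In case (I), this is because $x=o(a)$. In case (II), it is because $0.8z=0.792$ while $x/2\le(0.5+o(1))a$.

The conditional variance is at most $\delta^2\le1$ by (F5). Cantelli's inequality therefore gives $\Pr(\xi(y)<-x/2\mid Y)\gtrsim a^2$ for every such $Y$. Using (10) and $|L_0|\gtrsim Q$,
$$\Lambda:=|L_0\setminus\mathcal X|/Q\gtrsim a^2(g_j\rho^{-j})^{0.95},$$
uniformly in $j$. In particular, $\Lambda>0$. Combining this with (9),
$$g_j=g_j^{0.95}g_j^{0.05}\lesssim\Lambda\,\rho^{\,2+j-0.05\omega j}.$$
Since $\omega\to\infty$ and $\rho\ge1+4\varepsilon$, summing over $j\ge2$ gives $|\mathcal G|/Q=o(\Lambda)$. This contradicts (8). ∎

**Theorem 2 (Alignment at Every Angle).**

*Proof.* Lemmas 2 and 3 give $A_w\asymp Q$. Put $\varphi=r_w-k\sin^2\theta\in[0,1)$. We must show that $N(r_w-\varphi)\asymp aQ/(a+\varphi)$, and Lemma 2 supplies the lower bound.

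If $\delta>3/\varepsilon$, Lemma 3 gives $|\mathcal X|\lesssim Qe^{-\kappa}\lesssim aQ$. Otherwise, the negative layers contribute $\lesssim aQ$ by (4), and the positive layers contribute $\lesssim aQ$ by Lemma 4(b). The layer $L_0$ contributes $\lesssim Q\min(1,a/\varphi)$ by (4) and Lemma 4(c). Since $a+\varphi<2$, each of these bounds is $\lesssim aQ/(a+\varphi)$. ∎

**Corollary 1 (Sharp Famine of Applicable Targets).**

*Proof.* Every target has $\|t-p\mathbf 1\|^2=r_k$. For a unit vector $v$ and $z\ge0$, it follows that
$$\langle t-p\mathbf 1,v\rangle\ge z\quad\Longrightarrow\quad\|t-p\mathbf 1-zv\|^2\le r_k-z^2.\tag{11}$$
The variance formula for sampling without replacement gives $\sigma^2=\frac{r_k}{n-1}\|P-\mathbf 1/n\|^2$. So $\operatorname{Bias}(\mathcal D,t)\ge\lambda\sigma$ is the left side of (11), with $v$ the direction of $P-\mathbf 1/n$ and $z^2=\lambda^2r_k/(n-1)$. At most $N(r_k-z^2)=M(\theta)$ targets satisfy it.

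Conversely, let $c$ be the center of the smallest ball enclosing an optimal family. The proof of Lemma 1 gives $\|c-p\mathbf 1\|\ge z$, and $\langle t-p\mathbf 1,c-p\mathbf 1\rangle\ge\|c-p\mathbf 1\|^2$ for every member $t$. Hence $P=c/k$ attains the bound. ∎

**Corollary 2 (Exact Kearns–Saul Bound).**

*Proof.* Put $z=\sqrt{m(1-2p)}$, and let $\Phi(p)$ be the right side of the claimed identity. With equal weights on $s=m+2u$ coordinates, $m+u$ successes give the value
$$\frac{m+s(1-2p)}{2\sqrt s}\ge z.$$
This proves the lower bound.

For the upper bound, fix $v$ and put $\Sigma=\sum v_i$. There are arbitrarily small $\gamma\ne0$, of a suitable sign, with $2\gamma(z\Sigma-m)+\gamma^2\Sigma^2>0$. (If $z\Sigma=m$, then $\Sigma\ne0$ and either sign works.) With $p'=p-\gamma$, this inequality reads $(z+\gamma\Sigma)^2>m(1-2p')$.

Take $k=\lfloor p'n\rfloor$, pad $v$ with zeros, and let $n\to\infty$. Apply (11) with $k/n$ in place of $p$. The targets with $\sum v_i(t_i-p)\ge z$ lie in a ball of squared radius $r_k-(z+\gamma\Sigma)^2+o(1)$. This is eventually less than $r_{k-m}=r_k-m(1-2p')+o(1)$. For small $\gamma$, Theorem 1 applies and bounds their number by $A_{k-m}$.

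By Hoeffding's inequality for sampling without replacement [11], a Frankl family with core size $s$ has density at most $e^{-2\varepsilon^2s}$. So only boundedly many core sizes matter, uniformly for $p'$ near $p$. It follows that $A_{k-m}/\binom nk\to\Phi(p')$ and that $\Phi$ is continuous at $p$.

Our event depends on finitely many coordinates, so its probability under independent Bernoulli$(p')$ variables is at most $\Phi(p')$. Let $\gamma\to0$. ∎

**Proposition 1 (Necessity of an Exception).**

*Proof.* There are $(1-k/n)\binom nk$ targets that avoid a fixed point. Their squared distance from their centroid is
$$k-\frac{k^2}{n-1}=r_k-p_0^2+o(1).$$
For large $n$, this is less than $r_{k-m}=r_k-m(1-2p_0)+o(1)$. Hence $M(\theta_{k-m})\ge(1-k/n)\binom nk$ by Lemma 1. Frankl families of radius $k-m$ are intersecting, so the Erdős–Ko–Rado theorem [8] gives $A_{k-m}\le(k/n)\binom nk$, which is smaller. ∎
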